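# Recovering the Shape Distribution from the Aligned Denoiser at Infinite Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models for molecules and other point clouds are often trained against a target that has been rotated, with the Kabsch–Umeyama algorithm, to fit the noisy input. At small noise, this target is known to be close to the optimal one. We ask what it teaches the model at the opposite extreme, where the input is pure noise and the optimal denoiser is zero. We show that the aligned denoiser at infinite noise determines the entire distribution of shapes, weighted by size, for any number of points in three dimensions. The reason is that the alignment score acts as a Green's function for a sixth-order differential operator, which gives an explicit inversion formula. For four points, the inverse is Hölder continuous with optimal exponent $1/5$. Identifiability fails if the alignment may use reflections, and it fails in every dimension above three. As consequences, the law of a single sampling step from infinite noise determines the shape distribution, and so does the mean squared RMSD to all reference structures.

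## 1 Introduction

A diffusion model generates data by applying a learned denoiser at a decreasing sequence of noise levels (Karras et al., 2022). The denoiser sees $y=x+\sigma\eta$, with $\eta$ standard Gaussian, and is regressed onto the clean sample $x$. The best possible prediction is the posterior mean $D^*(y;\sigma)$.

Point clouds such as molecular conformations have no preferred orientation, so they are randomly rotated during training. Many models also replace the target $x$ by its rotation closest to $y$ (Xu et al., 2022), computed with the algorithm of Kabsch (1976) and Umeyama (1991). Daigavane et al. (2025) showed that this aligned target is the leading term of the optimal conditional denoiser as $\sigma\to0$, and computed the next two terms. Xu et al. (2026) observed that the minimizer of the aligned loss is incompatible with the standard samplers.

Sampling, however, begins at large $\sigma$. There the optimal denoiser tends to zero, while alignment keeps returning a full-sized copy of $x$. How much of the data distribution survives when these copies are averaged? One might expect only something like a mean shape. We find that the whole shape distribution survives:

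- In Section 3, we show that the aligned denoiser has a limit as $\sigma\to\infty$, which is the gradient of the mean alignment score.
- In Section 4, we invert this limit. The law of each tetrahedron in the cloud is given by a local formula, and the shape distribution of the whole cloud is uniquely determined.
- In Section 5, we show that uniqueness fails for $O(3)$, and we classify the cases where it holds in all higher dimensions.
- In Section 6, we find the optimal stability exponent for four points.
- In Section 7, we draw consequences for sampling, RMSD statistics and invariant features.

The closest classical result concerns alignment by a sign, where the score is $|\langle y,x\rangle|$. Its average is the cosine transform, which is injective on even measures by a theorem of Aleksandrov (see Schneider, 2014, §3.5). For general groups, alignment scores are called *max filters* (Cahill et al., 2022), and finitely many of them separate individual orbits (Mixon and Qaddura, 2022). Separating *distributions* of orbits is a stronger property. Cahill et al. (2026) studied the span of max filters for three families of finite groups, and asked for its closure for general closed groups. Finally, work on "structure from noise" aligns noise to one fixed template and averages over the noise (Balanov et al., 2024; Yin and Ling, 2026). We fix the noise, average over the templates, and recover their law.

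## 2 Problem Setup

**Point Clouds:** In an orthonormal basis of the zero-sum subspace, a centered cloud of $N$ points in $\mathbb R^d$ is a matrix $x\in\mathbb R^{n\times d}$ with $n=N-1$. Its size is the Frobenius norm $\|x\|$, and $\mathbb S$ denotes the set of clouds of unit size. Planar and collinear clouds are those of rank at most two. We always assume $\mathbb E_p\|x\|<\infty$ for the data distribution $p$.

**Rotations:** The group $G$ is $SO(d)$ or $O(d)$, with Haar probability measure $dR$ and action $R\circ x=xR^\top$. Unless stated otherwise, $d=3$ and $G=SO(3)$. A *shape* is an orbit.

**Alignment:** The *alignment score* is

$$k(y,x)=\max_{R\in G}\langle y,R\circ x\rangle ,$$

and the aligned target $A(y,x)$ is a maximizing $R\circ x$. Let $s_1\ge\dots\ge s_d\ge0$ be the singular values of $y^\top x$. Then (Umeyama, 1991)

$$k(y,x)=\begin{cases}s_1+\dots+s_d, & G=O(d),\\ s_1+\dots+s_d-2s_d\,\mathbf 1[\det(y^\top x)<0], & G=SO(d).\end{cases}\tag{1}$$

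We call the last term the *determinant correction*.

**The Size-Weighted Shape Law:** A function $f$ on clouds is *admissible* if it is continuous, $G$-invariant, and satisfies $f(tx)=tf(x)$ for $t\ge0$. We write $\mu_p$ for the unique finite invariant measure on $\mathbb S$ such that

$$\int f\,d\mu_p=\mathbb E_p f(x)\qquad\text{for every admissible } f.$$

It records the shape of $x/\|x\|$ with weight $\|x\|$. For unit-size data, $\mu_p$ is the rotationally augmented data distribution itself.

**The Mean Score:** For a finite signed invariant measure $\mu$ on $\mathbb S$, put

$$H_\mu(y)=\int k(y,x)\,d\mu(x).$$

Since $k(y,\cdot)$ is admissible, $H_p(y):=\mathbb E_p\,k(y,x)$ equals $H_{\mu_p}(y)$.

## 3 The Aligned Denoiser at Infinite Noise

With rotational augmentation, regression onto the aligned target learns its conditional mean

$$D_{\rm al}(y;\sigma)=\frac{\mathbb E_p[\rho_\sigma(y,x)A(y,x)]}{\mathbb E_p[\rho_\sigma(y,x)]},\qquad \rho_\sigma(y,x)=\int_G e^{(2\langle y,R\circ x\rangle-\|x\|^2)/2\sigma^2}\,dR.\tag{2}$$

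For a single training sample $x_0$, this is $A(y,x_0)$ at every noise level. In general, the weights become uniform as the noise grows, as we prove in Appendix A.1.

**Proposition 1.** *For almost every $\eta$, as $\sigma\to\infty$, we have $D^*(\sigma\eta;\sigma)\to0$ and*

$$D_{\rm al}(\sigma\eta;\sigma)\to D_\infty[p](\eta):=\mathbb E_p A(\eta,x)=\nabla H_p(\eta).$$

*Moreover, $\langle\eta,D_\infty[p](\eta)\rangle=H_p(\eta)$. For fixed $\sigma$ and $\epsilon\downarrow0$, we have $D_{\rm al}(\epsilon\eta;\sigma)\to D_\infty[p_\sigma](\eta)$, where $p_\sigma\propto e^{-\|x\|^2/2\sigma^2}p$.*

Thus $D_\infty[p]$ and the continuous function $H_p$ carry the same information. Both depend on $p$ only through $\mu_p$, so $\mu_p$ is the most that we can hope to recover.

## 4 Inverting the Aligned Denoiser

### 4.1 For a Tetrahedron

Fix any $\Psi\in\mathbb R^{n\times3}$ and let $u=\Psi^\top x\in\mathbb R^{3\times3}$. For example, the rows of $u$ can be the edges from one point of the cloud to three others. An invertible $u$ is determined up to rotation by its handedness $\operatorname{sgn}\det u$ and by

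$$Z(u)=(uu^\top)^{-1}.$$

Let $\Omega$ be the cone of positive definite matrices, with measure $dY=\prod_{i\le j}dY_{ij}$. The *Cayley operator* is

$$\Box=\det(\partial),\qquad \partial_{ij}=\frac{1+\delta_{ij}}2\,\frac{\partial}{\partial Y_{ij}}.$$

In three dimensions, $\Box^2$ has order six and constant coefficients.

**Theorem 2 (Inversion).** *For $\kappa=\pm1$ and every $\phi\in C_c^\infty(\Omega)$,*

$$\int_\Omega \Box^2\phi(Y)\,H_p(-\kappa\Psi Y^{1/2})\,dY=-\pi^2\,\mathbb E_p\!\left[\mathbf 1[\kappa\det u>0]\int_0^\infty\phi\big(t^2Z(u)\big)\,dt\right].\tag{3}$$

The proof treats the two terms of (1) separately. First, $\Box^2$ annihilates the sum of the singular values (Appendix A.2). Second, the smallest singular value is a superposition of indicators of translated cones, and $\Box^2$ sends each indicator to a point mass at its apex (Appendix A.3). The right side of (3) therefore comes entirely from the determinant correction.

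The formula is local. If $Z(u)$ has density $\varrho_\kappa$ on the event $\kappa\det u>0$, then (3) says that, as distributions,

$$\Box^2\big[H_p(-\kappa\Psi Y^{1/2})\big]=-\pi^2\int_0^\infty \varrho_\kappa(Y/t^2)\,t^{-12}\,dt .$$

The weight of the tetrahedron $u$ is read off near the input $y=-\Psi u^{-\top}$. At this input $y^\top x=-I$, and every rotation by angle $\pi$ is an optimal alignment.

### 4.2 For a General Point Cloud

Varying $\Psi$ recovers the non-planar part of the distribution (Appendices A.4 and A.5). Planar and collinear clouds do not appear in (3), and need a separate argument (Appendix A.6). Together, these give our main result.

**Theorem 3 (Uniqueness).** *Let $G=SO(3)$ and $N\ge2$. If $\mu$ is a finite signed invariant measure on $\mathbb S$ with $H_\mu=0$, then $\mu=0$. In particular,*

$$D_\infty[p]=D_\infty[q]\ \text{ almost everywhere}\quad\Longleftrightarrow\quad \mu_p=\mu_q .$$

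No density, genericity or non-degeneracy is assumed.

## 5 Reflections and Higher Dimensions

The determinant correction is absent when reflections are allowed. It also vanishes on clouds of rank less than $d$. In both cases the identity of Appendix A.2 becomes an obstruction, unless the rank is at most two.

**Theorem 4.** *Let $d\ge3$, and let $\mu$ be a finite signed invariant measure on $\mathbb S$.*

*(a) If $G=SO(d)$ and $H_\mu=0$, then $\mu$ vanishes on the clouds of rank $d$.*

*(b) For either group, if $\mu$ is carried by clouds of rank at most two and $H_\mu=0$, then $\mu=0$.*

*(c) Let $3\le r\le\min(n,d)$, and suppose that $G=O(d)$ or $r<d$. Every neighborhood of a unit-size shape of rank $r$ carries two mutually singular invariant probability distributions $p,q$, on unit-size clouds of rank $r$, with $D_\infty[p]=D_\infty[q]$. They can be chosen to give different expectations to the geometric mean of the nonzero singular values of $x$.*

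We prove the three parts in Appendices A.5, A.6 and A.7. Theorem 3 is the case $d=3$ of (a) and (b), where no rank lies strictly between $2$ and $d$. By (c), three is the largest dimension in which it holds.

For $G=O(3)$, the distributions in (c) differ even after mirror images are identified, and both are mirror symmetric. Alignment with reflections cannot tell them apart, but alignment with proper rotations can.

## 6 Error in the Recovered Distribution

For four points, the inversion formula also determines how errors propagate. Let $W_1$ be the Wasserstein distance between shape distributions for the Procrustes distance $\min_R\|x-R\circ x'\|$. With $\eta$ standard Gaussian, put

$$\delta(p,q)=\mathbb E_\eta\big\|D_\infty[p](\eta)-D_\infty[q](\eta)\big\|.$$

**Theorem 5.** *Let $N=4$, and let $K\subset\mathbb S$ be a compact invariant set of non-planar clouds. For all $p,q$ supported on $K$,*

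$$W_1(p,q)\le C_K\,\delta(p,q)^{1/5}.$$

*If $K=-K$ and $K$ has non-empty interior in $\mathbb S$, then no larger exponent is possible, even with the supremum over $\eta$ in place of the expectation.*

The proofs are in Appendices A.8 and A.9. We do not determine the rate for $N>4$.

## 7 Consequences in Practice

These statements concern exact minimizers of the training loss; we have not tested them on trained networks.

**Comparison with the Optimal Denoiser:** For unit-size data, Taylor expansion shows that $D^*(\sigma\eta;\sigma)$ depends, up to $O(\sigma^{-m})$, only on the moments of degree at most $m$ of the augmented distribution. By Carathéodory's theorem, finitely many shapes can match these moments. Theorem 3 shows that the aligned denoisers of two different shape distributions differ even in the limit, however many moments they share.

**A Single Noise Level:** By Proposition 1, the aligned denoiser near $y=0$ at any one noise level determines $\mu_{p_\sigma}$. For unit-size data, $p_\sigma=p$, so this is the whole shape distribution.

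**One-Step Samples:** One DDIM step (Song et al., 2021) from noise level $\sigma$ to zero returns $D(\sigma\eta;\sigma)$. As $\sigma\to\infty$, the optimal denoiser returns the zero cloud, while the aligned denoiser returns $\nabla H_p(\eta)$. Two gradients of convex functions that push an absolutely continuous measure to the same law agree almost everywhere (McCann, 1995). Since $H_p$ is convex, *the law of the one-step output determines $\mu_p$*, even if the inputs $\eta$ are never observed.

**Mean Squared RMSD:** For unit-size data,

$$N\,\mathbb E_p\,\mathrm{RMSD}^2(y,x)=\|y\|^2+1-2H_p(y).$$

Hence this Fréchet function determines a distribution on the three-dimensional-data shape spaces of Kendall (1984). In Euclidean space, a Fréchet function determines only the mean and the total variance. With reflections allowed and $n=d$, the Procrustes distance is the Bures–Wasserstein distance between $xx^\top$ and $yy^\top$ (Bhatia et al., 2019). Theorem 4 then shows that the Bures–Wasserstein Fréchet function determines a distribution of unit-trace covariance matrices in size $2\times2$, but not in any larger size.

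**Invariant Features:** By the Hahn–Banach and Riesz theorems, Theorem 3 says that linear combinations of the scores $k(y,\cdot)$ approximate every continuous $SO(3)$-invariant function on $\mathbb S$ uniformly. For $O(3)$ and $N\ge4$, Theorem 4(c) shows that they do not. This settles, for $SO(3)$ acting on point clouds, the uniform-norm version of Problem 7 of Cahill et al. (2026), who work with the Lipschitz norm.

## Appendix A: Proofs

We use two classical identities on the cone $\Omega$ of positive definite $d\times d$ matrices (Faraut and Korányi, 1994, Chapter VII). The first is a case of Siegel's gamma integral. For $B\in\Omega$,

$$\int_\Omega e^{-\operatorname{Tr}BY}\,dY=\gamma_d\,(\det B)^{-(d+1)/2},\qquad \gamma_d=\pi^{d(d-1)/4}\prod_{j=0}^{d-1}\Gamma\Big(\frac{d+1-j}2\Big).\tag{4}$$

In particular, $\gamma_3=\pi^2/2$. The second is the Cayley identity for symmetric matrices:

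$$\Box(\det Y)^s=b(s)(\det Y)^{s-1},\qquad b(s)=\prod_{j=0}^{d-1}\Big(s+\frac j2\Big).\tag{5}$$

The operator $\Box^2$ has even order, so it is formally self-adjoint. Also, $\Box^2e^{-\operatorname{Tr}BY}=(\det B)^2e^{-\operatorname{Tr}BY}$.

### A.1 The Aligned Denoiser Converges to the Gradient of the Mean Score

The function $k(\cdot,x)$ is the support function of the orbit of $x$. It is therefore convex and $\|x\|$-Lipschitz. At almost every $\eta$ it is differentiable, with unique maximizer $A(\eta,x)=\nabla k(\eta,x)$.

By Fubini's theorem, for almost every $\eta$ this holds for $p$-almost every $x$. Fix such an $\eta$. Dominated convergence gives $\nabla H_p(\eta)=\mathbb E_pA(\eta,x)$. The definition of $A$ gives $\langle\eta,\mathbb E_pA(\eta,x)\rangle=H_p(\eta)$.

We have $A(t\eta,x)=A(\eta,x)$ for $t>0$, and the integrand defining $\rho_\sigma(y,x)$ is at most $e^{\|y\|^2/2\sigma^2}$. This integrand tends to $1$ when $y=\sigma\eta$ and $\sigma\to\infty$. It tends to $e^{-\|x\|^2/2\sigma^2}$ when $y=\epsilon\eta$ and $\epsilon\to0$. Both limits of (2) follow by dominated convergence.

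The same argument gives $D^*(\sigma\eta;\sigma)\to\mathbb E_p\int_G R\circ x\,dR$. This is zero because $\int_GR\,dR=0$. ∎

### A.2 The Squared Cayley Operator Annihilates the Sum of the Singular Values

**Lemma 6.** *Let $d\ge3$, $u\in\mathbb R^{d\times d}$ and $\phi\in C_c^\infty(\Omega)$. Then*

$$\int_\Omega\Box^2\phi(Y)\,\operatorname{Tr}\big[(u^\top Yu)^{1/2}\big]\,dY=0 .$$

*Proof.* By (5),

$$\Box^2(\det Y)^s=b(s)\,b(s-1)\,(\det Y)^{s-2}.$$

Since $d\ge3$, both $b(s)$ and $b(s-1)$ contain the factor $s$. The right side thus has a double zero at $s=0$. Differentiating in $s$ there gives $\Box^2\log\det Y=0$.

Suppose that $u$ is invertible. The identity $\int_0^\infty\log(1+\lambda/t^2)\,dt=\pi\sqrt\lambda$, applied to each eigenvalue, gives

$$\operatorname{Tr}\big[(u^\top Yu)^{1/2}\big]=\frac1\pi\int_0^\infty\log\det\big(I+t^{-2}u^\top Yu\big)\,dt .$$

For each $t$, the integrand differs from $\log\det(Y+t^2Z(u))$ by a term independent of $Y$. So it is annihilated by $\Box^2$. The integrand is also non-negative, with integral bounded on $\operatorname{supp}\phi$. Fubini's theorem and integration by parts prove the claim. Singular $u$ follow by continuity. ∎

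For integer powers in place of the square root, the corresponding vanishing can also be read from the expansion of power sums in zonal polynomials (Macdonald, 1995, §VI.10).

### A.3 The Smallest Singular Value Is a Green's Function

Let $d\ge3$, and put $c_d=\gamma_d\,\pi^{-d(d-3)/2}$. For every symmetric $Z$ and every smooth compactly supported $\phi$ on the symmetric matrices,

$$\int_\Omega\Box^2\phi(Y+Z)\,dY=c_d\int_{\mathbb R^{d\times(d-3)}}\phi(Z+VV^\top)\,dV.\tag{6}$$

For $d=3$, the right side means $\frac{\pi^2}2\phi(Z)$.

This is a standard property of Riesz distributions (Gårding, 1947; Faraut and Korányi, 1994). To verify it, translate so that $Z=0$. Both sides are then tempered distributions supported in $\overline\Omega$. By (4) and a Gaussian integral, both have Laplace transform $\gamma_d(\det B)^{-(d-3)/2}$ on $\Omega$. Hence they are equal.

For invertible $u$, we have $\lambda_{\min}(u^\top Yu)>t^2$ exactly when $Y-t^2Z(u)\in\Omega$. Therefore

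$$\lambda_{\min}(u^\top Yu)^{1/2}=\int_0^\infty\mathbf 1_\Omega\big(Y-t^2Z(u)\big)\,dt.\tag{7}$$

Now let $G=SO(d)$, $\Psi\in\mathbb R^{n\times d}$ and $u=\Psi^\top x$. Choose an orthogonal $J$ with $\det J=-\kappa$, and put $y=\Psi Y^{1/2}J$. Then $y^\top x=J^\top Y^{1/2}u$. Its squared singular values are the eigenvalues of $u^\top Yu$, and its determinant is negative exactly when $\kappa\det u>0$.

Insert this into (1). Apply Lemma 6 to the first term, and (7) followed by (6) to the second. For $\phi\in C_c^\infty(\Omega)$, we obtain

$$\int_\Omega\Box^2\phi(Y)\,k(\Psi Y^{1/2}J,x)\,dY=-2c_d\,\mathbf 1[\kappa\det u>0]\int_0^\infty\!\!\int\phi\big(t^2Z(u)+VV^\top\big)\,dV\,dt.\tag{8}$$

The integrand on the left is $O(\|x\|)$ and compactly supported in $Y$. We may therefore integrate (8) against $p$, or against any finite signed measure on $\mathbb S$. Taking $d=3$ and $J=-\kappa I$ proves Theorem 2. ∎

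### A.4 Projections Determine an Invariant Measure

**Lemma 7.** *Let $d\ge2$, let $G$ be $SO(d)$ or $O(d)$, and let $\mu$ be a finite signed invariant measure on $\mathbb S$. Suppose that $\int f(\Psi^\top x)\,d\mu(x)=0$ for all $\Psi\in\mathbb R^{n\times d}$ and all admissible $f$ on $\mathbb R^{d\times d}$. Then $\mu=0$.*

*Proof.* We adapt the usual uniqueness argument for Lévy measures (Sato, 1999, Theorem 8.1). Put

$$e(u)=\int_G\big(1-e^{i\operatorname{Tr}(uR^\top)}\big)\,dR,\qquad f(u)=\int_0^\infty e(ru)\,r^{-2}\,dr .$$

Since $\int_GR\,dR=0$, we have $|e(u)|\le C\min(1,\|u\|^2)$. So the real and imaginary parts of $f$ are admissible.

Note that $\operatorname{Tr}(\xi^\top xR^\top)=\langle\xi,R\circ x\rangle$. The hypothesis with $\Psi=\xi$ and the invariance of $\mu$ give

$$\psi(\xi):=\int_0^\infty\Big[\int\big(1-e^{ir\langle\xi,x\rangle}\big)\,d\mu(x)\Big]r^{-2}\,dr=0\qquad\text{for all }\xi .$$

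Let $\Lambda$ be the image of $r^{-2}dr\,d\mu(x)$ under $(r,x)\mapsto rx$. It is a signed Radon measure away from the origin. Then

$$0=\psi(\xi+\xi')+\psi(\xi-\xi')-2\psi(\xi)=2\int e^{i\langle\xi,z\rangle}\big(1-\cos\langle\xi',z\rangle\big)\,d\Lambda(z).$$

For each $\xi'$, the signed measure $(1-\cos\langle\xi',z\rangle)\,d\Lambda(z)$ is finite and has zero Fourier transform, so it vanishes. Near any $z\ne0$, the cosine factor is positive for some $\xi'$. Hence $\Lambda=0$, and so $\mu=0$. ∎

### A.5 Full-Rank Clouds Are Identified

We prove Theorem 4(a). Suppose that $H_\mu=0$, fix $\Psi$ and $\kappa$, and write $u=\Psi^\top x$. Define a signed measure $\nu$ on $\Omega$ by

$$\int\phi\,d\nu=\int_{\kappa\det u>0}\int_0^\infty\phi\big(t^2Z(u)\big)\,e^{-t^2\operatorname{Tr}Z(u)}\,dt\,d\mu(x).\tag{9}$$

It is finite, because

$$\int_0^\infty e^{-t^2\operatorname{Tr}Z(u)}\,dt=\tfrac{\sqrt\pi}2\big(\operatorname{Tr}Z(u)\big)^{-1/2}\le\|u\|.$$

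Let $\omega$ be the image of $e^{-\|V\|^2}dV$ under $V\mapsto VV^\top$, with $\omega=\delta_0$ when $d=3$. Apply (8) to $\phi(Y)e^{-\operatorname{Tr}Y}$ and integrate against $\mu$. This gives $\int\phi\,d(\nu*\omega)=0$ for all $\phi\in C_c^\infty(\Omega)$.

Since $\Omega+\overline\Omega\subset\Omega$, the finite measure $\nu*\omega$ is carried by the open set $\Omega$. It therefore vanishes. The Fourier transform of $\omega$ is a constant multiple of $\det(I-iB)^{-(d-3)/2}$, which has no zeros. Hence $\nu=0$.

Let $f$ be admissible on $\mathbb R^{d\times d}$. On $\{\kappa\det u>0\}$ we can write $f(u)=g(Z(u))$, with $g$ homogeneous of degree $-1/2$. For $\phi(Y)=g(Y)(\operatorname{Tr}Y)^{1/2}$, the inner integral in (9) equals $\frac{\sqrt\pi}2f(u)$, and the double integral converges absolutely. Using $\nu=0$ for both signs $\kappa$, we get

$$\int_{\det(\Psi^\top x)\ne0}f(\Psi^\top x)\,d\mu(x)=0.\tag{10}$$

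Let $\mu'$ be the restriction of $\mu$ to clouds of rank $d$. For clouds of lower rank, $\det(\Psi^\top x)=0$. For a cloud of rank $d$, this determinant is a nonzero polynomial in $\Psi$.

By Fubini's theorem, for almost every $\Psi$ the determinant is nonzero $|\mu'|$-almost everywhere. For these $\Psi$, (10) reads $\int f(\Psi^\top x)\,d\mu'=0$. Continuity extends this to every $\Psi$, and Lemma 7 gives $\mu'=0$. ∎

### A.6 Planar and Collinear Clouds Are Identified

We prove Theorem 4(b). Since $d\ge3$, the orbit of a cloud of rank at most two contains a cloud $[\bar x,0]$ with $\bar x\in\mathbb R^{n\times2}$. The orbit corresponds exactly to the $O(2)$-orbit of $\bar x$. So $\mu$ corresponds to an $O(2)$-invariant measure $\bar\mu$ on the unit sphere of $\mathbb R^{n\times 2}$, and it suffices to show $\bar\mu=0$.

For $z=\alpha+i\beta$ in the closed unit disk, put

$$M_z=\begin{pmatrix}1+\alpha&\beta\\ \beta&1-\alpha\end{pmatrix}.$$

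Fix $\Psi\in\mathbb R^{n\times2}$ and let $u=\Psi^\top\bar x$. Write $(uu^\top)^{1/2}=cM_z$, where $c\ge0$ and $z$ are functions of $\bar x$. Set $z=0$ when $c=0$.

For $|\zeta|<1$, take $y=[\Psi M_\zeta,0]$. Then $y^\top[\bar x,0]$ is singular, and has the same nonzero singular values as $F=cM_\zeta M_z$. A $2\times2$ matrix with $\det F\ge0$ satisfies

$$(s_1+s_2)^2=\|F\|^2+2\det F=(F_{11}+F_{22})^2+(F_{12}-F_{21})^2 .$$

Here $F_{11}+F_{22}=2c\operatorname{Re}(1+\bar\zeta z)$ and $F_{12}-F_{21}=2c\operatorname{Im}(1+\bar\zeta z)$. Thus the score is $2c\,|1+\bar\zeta z|$. Expanding $(1+\bar\zeta z)^{1/2}(1+\zeta\bar z)^{1/2}$ gives

$$0=H_\mu(y)=2\sum_{j,l\ge0}\binom{1/2}{j}\binom{1/2}{l}\,\bar\zeta^{\,j}\zeta^{\,l}\int c\,z^j\bar z^{\,l}\,d\bar\mu\qquad\text{for all }|\zeta|<1 .$$

None of the binomial coefficients is zero, so every integral on the right vanishes. By the Stone–Weierstrass theorem, $\int c\,g(z)\,d\bar\mu=0$ for every continuous $g$ on the closed disk.

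Every $O(2)$-admissible $f$ on $\mathbb R^{2\times2}$ satisfies $f(u)=c\,f(M_z)$. Hence $\int f(\Psi^\top\bar x)\,d\bar\mu=0$ for all $\Psi$, and Lemma 7 gives $\bar\mu=0$. ∎

For $G=SO(3)$, Appendix A.5 removes the rank-three part of $\mu$, and the argument above removes the rest. With Proposition 1, this proves Theorem 3.

### A.7 The Remaining Ranks Are Not Identified

We prove Theorem 4(c), working with $\Omega$ and $\Box$ in dimension $r\ge3$. Because $G=O(d)$ or $r<d$, the given shape contains a cloud $x(X_0)$, where

$$x(X)=\Phi X^{1/2}[I_r,0],\qquad X\in\Omega,$$

and $\Phi\in\mathbb R^{n\times r}$ has orthonormal columns. The determinant correction is absent, so

$$k(y,x(X))=\operatorname{Tr}\big[(vXv)^{1/2}\big],\qquad v=(\Phi^\top yy^\top\Phi)^{1/2}.$$

For $\phi\in C_c^\infty(\Omega)$, define a signed invariant measure $\mu$ on $\mathbb S$ by

$$\int f\,d\mu=\int_\Omega f(x(X))\,\Box^2\phi(X)\,dX\qquad\text{for admissible }f .$$

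Lemma 6 gives $H_\mu=0$.

Consider the admissible functions $f_1(x)=\|x\|$ and $f_2(x)$, the geometric mean of the $r$ largest singular values. At $x(X)$ they equal $(\operatorname{Tr}X)^{1/2}$ and $(\det X)^{1/(2r)}$. Their images under $\Box^2$ are nonzero multiples of

$$(\operatorname{Tr}X)^{1/2-2r}\qquad\text{and}\qquad(\det X)^{1/(2r)-2}.$$

The first claim follows from $\Box\,g(\operatorname{Tr}X)=g^{(r)}(\operatorname{Tr}X)$. The second follows from (5), since all zeros of $b$ lie in $\frac12\mathbb Z$.

These two functions are linearly independent on every open set. We can therefore choose $\phi$, supported arbitrarily near $X_0$, orthogonal to the first and not to the second. Then $\mu$ has total mass $\int f_1\,d\mu=0$, while $\int f_2\,d\mu\ne0$.

The positive and negative parts of $\mu$ thus have the same nonzero mass. Normalizing them gives $p$ and $q$. ∎

### A.8 The Inverse Is Hölder Continuous

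We prove the bound in Theorem 5. Here $n=d=3$, we take $\Psi=I$, and constants depend only on $K$.

By Kantorovich duality, it suffices to bound $\mathbb E_pf-\mathbb E_qf$ for an invariant $1$-Lipschitz $f$ on $\mathbb S$ with $|f|\le2$. Extend $f$ homogeneously, and treat each handedness $\kappa$ separately.

Fix $\chi\in C_c^\infty(\Omega)$ with $\int_0^\infty\chi(t^2Z(x))\,dt/t=1$ for all $x\in K$. A function of $\operatorname{Tr}Y$ times a cutoff in $Y/\operatorname{Tr}Y$ will do. Put $\phi(Y)=\chi(Y)f(\kappa Y^{-1/2})$. This function is $C$-Lipschitz, and

$$\int_0^\infty\phi\big(t^2Z(x)\big)\,dt=f(x)\qquad\text{for }x\in K\text{ with }\kappa\det x>0 .$$

Mollify $\phi$ at scale $h\le h_0$. The result $\phi_h$ is supported in a fixed compact set $L\subset\Omega$, and satisfies

$$\|\phi-\phi_h\|_\infty\le Ch,\qquad\|\phi_h\|_{C^5}\le Ch^{-4}.$$

Let $\tilde H(Y)=(H_p-H_q)(-\kappa Y^{1/2})$, which is locally Lipschitz. Apply (3) to $\phi_h$, and move one of the six derivatives onto $\tilde H$. This gives

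$$\big|(\mathbb E_p-\mathbb E_q)\big[f(x)\mathbf 1[\kappa\det x>0]\big]\big|\le Ch+Ch^{-4}\int_L\|\nabla\tilde H\|\,dY .$$

When $\kappa\det\eta<0$, invariance gives $(H_p-H_q)(\eta)=\tilde H(\eta\eta^\top)$. Hence, almost everywhere on this event,

$$D_\infty[p](\eta)-D_\infty[q](\eta)=2\nabla\tilde H(\eta\eta^\top)\,\eta .$$

The Wishart matrix $\eta\eta^\top$ is independent of $\operatorname{sgn}\det\eta$, and its density is bounded below on $L$. Also, $\|\eta^{-1}\|$ is bounded when $\eta\eta^\top\in L$. So the last integral is at most $C\delta$.

We conclude that $W_1\le C(h+h^{-4}\delta)$ for all $h\le h_0$. If $0<\delta\le h_0^5$, take $h=\delta^{1/5}$. If $\delta=0$, let $h\to0$. Otherwise, use $W_1\le2$. ∎

### A.9 The Exponent 1/5 Is Optimal

Choose an interior point $x_0$ of $K$ with $\det x_0>0$, and let $Z_0=Z(x_0)$. Put

$$B=Z_0^{-1/2}\operatorname{diag}(1,1,-2)\,Z_0^{-1/2},\qquad\ell(Y)=\frac{\operatorname{Tr}BY}{\operatorname{Tr}Y}.$$

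Since $\ell(Z_0)=0$, the matrix $\partial\ell=(B-\ell I)/\operatorname{Tr}Y$ is invertible at $Z_0$.

Fix a nonzero smooth $\chi\ge0$ supported near $Z_0$. Take its support small enough that, on it, $\partial\ell$ is invertible and $Y^{-1/2}/\|Y^{-1/2}\|\in K$. For large $m$, let $\psi_m=m^{-6}\chi\cos(m\ell)$. Then, uniformly,

$$\Box^2\psi_m=-(\det\partial\ell)^2\,\chi\cos(m\ell)+O(1/m).\tag{11}$$

Define $\mu_m$ by

$$\int f\,d\mu_m=\int_\Omega\big[f(Y^{-1/2})-f(-Y^{-1/2})\big]\,\Box^2\psi_m(Y)\,dY\qquad\text{for admissible }f .$$

This measure is carried by $K$, has mass zero, and has total variation bounded in $m$. So there are a fixed $a>0$ and invariant probability measures $p_m,q_m$ on $K$ with $p_m-q_m=a\mu_m$.

**The denoisers are close.** By (1), $k(y,x)-k(y,-x)=2s_3\operatorname{sgn}\det(y^\top x)$. For $x=Y^{-1/2}$, (7) gives

$$s_3=\int_0^\infty\mathbf 1_\Omega(t^{-2}yy^\top-Y)\,dt .$$

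Applying (6) to $Y\mapsto\psi_m(-Y)$, we find

$$H_{\mu_m}(y)=\pi^2\operatorname{sgn}(\det y)\int_0^\infty\psi_m(t^{-2}yy^\top)\,dt .$$

This function is homogeneous of degree one. On $\mathbb S$, it vanishes outside a fixed compact set of invertible matrices, where $t$ ranges over a fixed compact subinterval of $(0,\infty)$. Since $\|\psi_m\|_{C^1}=O(m^{-5})$, we get

$$\sup_\eta\big\|D_\infty[p_m](\eta)-D_\infty[q_m](\eta)\big\|=O(m^{-5}).$$

**The distributions are far apart.** Let $\chi_1$ be a smooth invariant cutoff on $\mathbb S$, supported in $\{\det x>0\}$ and equal to $1$ on $K\cap\{\det x>0\}$. The functions

$$f_m(x)=m^{-1}\chi_1(x)\cos\big(m\ell(Z(x))\big)$$

have bounded Lipschitz constants on $\mathbb S$. As $\ell$ is scale invariant, (11) gives

$$\int f_m\,d\mu_m=-\frac1m\int_\Omega\|Y^{-1/2}\|\,(\det\partial\ell)^2\,\chi\cos^2(m\ell)\,dY+O(m^{-2}).$$

Write $\cos^2(m\ell)=\frac12+\frac12\cos(2m\ell)$. The oscillating term integrates to $o(1)$, because $\partial\ell\ne0$ on the support of $\chi$. Hence $W_1(p_m,q_m)\ge c/m$ for large $m$.

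Comparing the two estimates rules out every exponent greater than $1/5$. ∎
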